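# An Off-Policy Ergodic Theorem for Emphatic Temporal-Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A long-standing goal of off-policy Temporal-Difference (TD) learning is to recover the solution that on-policy data would have produced. We introduce *Self-Regulating Emphatic TD* (SR-ETD), a linear-complexity algorithm whose trace chooses its own forgetting rate. With bounded rewards and bounded, independent features, it converges almost surely to the on-policy fixed point on general state and action spaces, provided that both policies induce ergodic chains and the importance-sampling ratios exist and are observed. It needs no mixing rate, no moment bound on the ratios, and no realizability. We then find the worst-case price of off-policy data, including the constant. Consider problems in which on-policy rollouts of mean length $k$ estimate the average reward with bias at most $b(k)\to0$, where $kb(k)$ is concave and nondecreasing. If the policies act on a finite, autonomous, ergodic component of the state and have relative entropy rate $K>0$, the minimax error after $n$ off-policy steps is $(1+o(1))\,b(\log n/K)$. Without knowing $b$ or $K$, SR-ETD attains this error up to a factor arbitrarily close to one. Finally, for uniformly ergodic targets, we determine how fast the divergence between the policies may grow before consistent learning becomes impossible.

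## 1 INTRODUCTION

Off-policy learning lets an agent predict the consequences of a *target policy* while it follows a different *behavior policy*. With function approximation, what the agent learns depends on how often each state is updated. The natural choice is the target policy's own state distribution. It leads to the *on-policy fixed point*, whose error is within a known factor of the best the features allow (Tsitsiklis and Van Roy, 1997). We ask when this fixed point can be learned off-policy, and at what cost.

One approach weights each update by the density ratio between the two stationary distributions (Hallak and Mannor, 2017). Much work has gone into estimating such ratios (Liu et al., 2018; Mousavi et al., 2020; Wen et al., 2020; van der Laan and Kallus, 2026). This approach needs a function class that can express the ratio. On continuous state spaces, the ratio may not even exist.

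A second approach uses products of importance-sampling (IS) ratios. Full products remove the bias but have very high variance (Precup et al., 2001). Emphatic TD (Sutton et al., 2016) converges in finite problems (Yu, 2015), though to a different fixed point. He et al. (2023) let the emphatic bias fade over time. They showed that the expected update of their algorithm, LC-ETD, has the on-policy fixed point in finite problems when certain limits exist. They left convergence open.

The closest statistical results concern the average reward. Hu and Wager (2023) obtained polynomial minimax rates with truncated products, assuming bounded ratios and geometric mixing. Mehrabi and Wager (2024) treated unbounded density ratios while keeping both assumptions. On-policy, neither is needed for consistency, because the ergodic theorem holds with no rate of mixing.

In this paper, we first prove an off-policy counterpart of the ergodic theorem. For ergodic chains, weights computed from the observed IS ratios alone turn time averages of bounded functions into on-policy averages (Theorem 3.1). With bounded rewards and bounded, independent features, the resulting TD algorithm converges almost surely to the on-policy fixed point (Theorem 3.2). To our knowledge, this is the first such guarantee under ergodicity and coverage alone.

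We then show that the same weights are asymptotically optimal, up to a factor arbitrarily close to one, for estimating the average reward over classes defined by the bias of on-policy rollouts. For policies that act on a finite component of the state and have relative entropy rate $K$, the worst-case error after $n$ off-policy steps matches the bias of rollouts of length $\log n/K$ (Theorems 4.1 and 4.2). The analysis also gives a threshold for fading exploration when the target is uniformly ergodic (Theorem 4.4).

## 2 BACKGROUND

We consider a Markov Decision Process (MDP) with standard Borel state and action spaces, transition kernel $p$, any initial distribution, and discount factor $\gamma\in[0,1)$. Rewards are $R_{t+1}=r(S_t,A_t)$ with $|r|\le1$. Features are $\boldsymbol\phi_t=\boldsymbol\phi(S_t)\in\mathbb R^d$ with $\|\boldsymbol\phi\|\le1$. All functions are measurable.

The target policy $\pi$ has state transition operator $P$ and a stationary distribution $d_\pi$. We write $d_\pi(f)\doteq\int f\,\mathrm dd_\pi$ and $\operatorname{sp}(f)\doteq\sup f-\inf f$. For a real function, $\|f\|$ is the supremum norm.

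Let $\mathcal F_t$ be the history up to and including $S_t$, and let $\mathbb E_t\doteq\mathbb E[\cdot\mid\mathcal F_t]$. The action $A_t$ is drawn from a distribution $\mu_t$ that may depend on this history. The behavior is *fixed* if $\mu_t=\mu(\cdot|S_t)$ for one policy $\mu$.

**Assumption 2.1** (Coverage)**.** At every step, $\pi(\cdot|S_t)$ has a density with respect to $\mu_t$. The learner observes its value $\rho_t$ at $A_t$.

**Assumption 2.2** (Independent Features)**.** The matrix $d_\pi(\boldsymbol\phi\boldsymbol\phi^\top)$ is nonsingular.

For a bounded function $\psi$ of a transition, let $\psi_t\doteq\psi(S_t,A_t,S_{t+1})$, and let $\psi_\pi(s)$ be its mean over one step of $\pi$ from $s$. Coverage gives $\mathbb E_t[\rho_t\psi_t]=\psi_\pi(S_t)$. The Kullback–Leibler divergence between the policies at time $t$ is

$$K_t\doteq\mathbb E_t[\rho_t\log\rho_t]\in[0,\infty].$$

**Ergodicity** We call a chain *ergodic* if, from every initial state, the time average of every bounded function converges almost surely to its stationary mean. Every positive Harris recurrent chain is ergodic (Meyn and Tweedie, 2009, Theorem 17.1.7).

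We also use a condition on individual functions. With $\bar P_m\doteq\frac1m\sum_{k<m}P^k$, a bounded $f$ is *uniformly averaging* if $\|\bar P_mf-d_\pi(f)\|\to0$. These functions form a linear space that is closed under uniform limits. It contains every bounded function if the target is *uniformly ergodic*, meaning that $P^k(s,\cdot)\to d_\pi$ in total variation uniformly in $s$.

**Consistency** For $\lambda\in[0,1]$, the on-policy fixed point is $\bar{\boldsymbol\theta}_{\rm On}\doteq\mathbf A^{-1}\mathbf b$, where

$$\mathbf A\doteq d_\pi\big(\boldsymbol\phi\,[(I-\gamma\lambda P)^{-1}(I-\gamma P)\boldsymbol\phi]^\top\big),\qquad \mathbf b\doteq d_\pi\big(\boldsymbol\phi\,(I-\gamma\lambda P)^{-1}r_\pi\big).$$

The operator in $\mathbf A$ equals $I-\gamma(1-\lambda)P(I-\gamma\lambda P)^{-1}$. The subtracted term has norm at most $\gamma(1-\lambda)/(1-\gamma\lambda)<1$ in $L^2(d_\pi)$. Hence $\mathbf A$ is positive definite under Assumption 2.2, as in Tsitsiklis and Van Roy (1997).

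In the terminology of He et al. (2023), an algorithm is *loosely consistent* if its expected update converges to $\bar{\boldsymbol\theta}_{\rm On}$. It is *strongly consistent* if its iterates do so almost surely.

**LC-ETD** One-step LC-ETD multiplies the TD update by $\rho_tF_t$, where, up to a shift of the time index,

$$F_{t+1}=(1-g_t)\rho_tF_t+g_t,\qquad F_0=1.\tag{1}$$

The choice $g_t=0$ gives the full IS product. A positive constant gives a scaled version of the trace of Hallak et al. (2016). LC-ETD lets $g_t$ decay polynomially, on a schedule fixed in advance.

## 3 TOWARDS CONSISTENT TD LEARNING UNDER ERGODICITY ALONE

### SELF-REGULATING FOLLOWON TRACE

It helps to view $F_t$ as a quantity of mass. Eq. (1) injects mass $g_t$ at the current state, and the ratios then transport it, in expectation, along the target policy. The bias is small when mass travels for a long time before it is replaced. The variance is small when $F_t$ stays small. *Can the trace balance the two without knowing the mixing rate or the tails of the ratios?*

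It can, because mass that is lost to truncation shows up as a fall in the average weight. Fix $\eta\in(0,1)$ and $\nu\in(0,1/5)$, and let $B_t\doteq(t+1)^{1-4\nu}$. Starting from $F_0=N_0=1$, the *self-regulating followon trace* is

$$\begin{aligned}
W_t&=\min\{\rho_tF_t,\;B_t\},& g_t&=\max\Big\{(t+1)^{-\nu},\;\eta-\frac{N_t}{t+1}\Big\},\\
F_{t+1}&=(1-g_t)W_t+g_t,& N_{t+1}&=N_t+W_t.
\end{aligned}\tag{2}$$

The weight $W_t$ is capped, and $N_t$ records the total weight. When the average weight falls short of $\eta$, the trace forgets at least as fast as the shortfall.

Growing caps come from truncated importance sampling (Ionides, 2008). Emphatic traces have previously been shortened in time (Guan et al., 2022; Zhang and Whiteson, 2022). The new ingredient here is the feedback in $g_t$.

### AN OFF-POLICY ERGODIC THEOREM

We consider two settings.

- **Setting I.** The behavior is fixed, and both policies induce ergodic chains.
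- **Setting II.** The behavior is arbitrary, and $K_t/\log t\to0$ almost surely.

All proofs are in the appendix.

**Theorem 3.1** (Off-Policy Ergodic Theorem)**.** *Let Assumption 2.1 hold, and let $\psi$ be bounded. In Setting I, and in Setting II if $\psi_\pi$ is uniformly averaging,*

$$\frac1{N_n}\sum_{t<n}W_t\,\psi(S_t,A_t,S_{t+1})\longrightarrow d_\pi(\psi_\pi)\quad\text{almost surely.}$$

The weights do not depend on $\psi$ or on any representation of the state. One trace therefore serves all such predictions about the target policy.

### SELF-REGULATING EMPHATIC TD

SR-ETD combines Eq. (2) with the following update, where $\alpha>0$ and $\mathbf z_{-1}=\mathbf 0$:

$$\begin{aligned}
\boldsymbol\theta_{t+1}&=\boldsymbol\theta_t+\frac{\alpha}{N_{t+1}}\big(R_{t+1}+\gamma\boldsymbol\phi_{t+1}^\top\boldsymbol\theta_t-\boldsymbol\phi_t^\top\boldsymbol\theta_t\big)\mathbf z_t,\\
\mathbf z_t&=\frac{W_t}{F_t}\big(\gamma\lambda(1-g_{t-1})\mathbf z_{t-1}+F_t\boldsymbol\phi_t\big).
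\end{aligned}\tag{3}$$

Each step takes $O(d)$ time and memory, and there is no projection.

**Theorem 3.2** (Strong Consistency of SR-ETD)**.** *Let Assumptions 2.1–2.2 hold. Suppose that Setting I holds, or that Setting II holds and the functions $\phi_iP^k\phi_j$ and $\phi_iP^kr_\pi$ are uniformly averaging for all $i,j$ and $k\ge0$. Then $\boldsymbol\theta_t\to\bar{\boldsymbol\theta}_{\rm On}$ almost surely, for every $\lambda\in[0,1]$, $\alpha>0$, and $\boldsymbol\theta_0$.*

*Remark* 3.3. In Setting I, the chains may mix arbitrarily slowly and $K_t$ may be infinite. The assumptions are the general-space versions of the ergodicity, coverage, and feature assumptions of He et al. (2023), together with boundedness.

*Remark* 3.4. Setting II includes problems with no density ratio. Let $S_{t+1}=(S_t+A_t)/2$ on $[0,1]$ with actions in $\{0,1\}$. Suppose that $\pi$ and $\mu$ choose action 1 with probabilities $0.6$ and $0.4$. Their stationary distributions have different frequencies of binary digits, so they are mutually singular. Yet $P$ preserves continuity. Every continuous function is also uniformly averaging, since two runs with the same actions are within $2^{-k}$ after $k$ steps. Theorem 3.2 thus covers continuous rewards and independent continuous features.

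## 4 THE PRICE OF OFF-POLICY DATA

*Could another algorithm make better use of the same data?* We answer this for the constant feature $\phi\equiv1$. Here $(1-\gamma)\bar\theta_{\rm On}$ is the average reward $\bar r\doteq d_\pi(r_\pi)$. With $\lambda=0$, $\theta_0=0$, and $\alpha=1/(1-\gamma)$, Update (3) gives

$$\hat r_n\doteq(1-\gamma)\theta_n=\frac1{N_n}\sum_{t<n}W_tR_{t+1}.$$

### ERROR OF SR-ETD

**Bias Profiles** A *profile* is a concave nondecreasing function $\Psi:[0,\infty)\to[0,\infty)$ with $\Psi(1)>0$ and $b(k)\doteq\Psi(k)/k\to0$. A problem *has profile $\Psi$* if

$$\Big|\mathbb E_\pi\Big[\sum_{t<\tau}(R_{t+1}-\bar r)\,\Big|\,S_0=s\Big]\Big|\le\Psi\big(\mathbb E_\pi[\tau\mid S_0=s]\big)\tag{4}$$

for every state $s$ and every bounded stopping time $\tau\ge0$. The decision to stop at time $t$ may use $A_t$. In words, on-policy rollouts of mean length $k$ have bias at most $b(k)$ per step.

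If the differential action-value function has span at most $H$, optional stopping gives the profile $\Psi\equiv H$. Profiles such as $\Psi(k)=\sqrt k$ describe slower convergence.

**Theorem 4.1** (Error of SR-ETD)**.** *Fix a profile $\Psi$ and constants $K>0$ and $\Gamma\ge0$. Suppose that Assumption 2.1 holds, that the problem has profile $\Psi$, and that*

$$K_t\le K+u(S_t)-Pu(S_t)\quad\text{for all }t,\tag{5}$$

*for some $u$ with $\operatorname{sp}(u)\le\Gamma$. Then, uniformly over all such problems and behaviors,*

$$\mathbb E|\hat r_n-\bar r|\le\frac{1+o(1)}{(1-\eta)(1-5\nu)}\;b\Big(\frac{\log n}{K}\Big).$$

With $u=0$, Eq. (5) bounds the divergence at every step. A general $u$ allows $K$ to be its on-policy average.

### OPTIMALITY OF SR-ETD

A *base* is a finite MDP with states $x$ and fixed policies $\pi$ and $\mu$ that satisfy coverage and induce irreducible chains. Its *relative entropy rate* is

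$$K\doteq\sum_xd_\pi(x)\,\mathrm{KL}\big(\pi(\cdot|x)\,\|\,\mu(\cdot|x)\big).$$

An *extension* is an MDP with states $(x,y)$ in which the policies read only $x$, and $x$ follows the base dynamics whatever $y$ is. Rewards may depend on both components. For a one-state base, the extensions are all MDPs with the given state-independent policies.

Let $\mathcal R_n(\Psi)$ be the minimax expected absolute error for estimating $\bar r$ from $n$ steps, over the extensions with profile $\Psi$. The estimator sees the full trajectory and may know $\Psi$, both policies, and the transition kernel.

**Theorem 4.2** (Exact Minimax Error)**.** *For every base with $K>0$ and every profile $\Psi$,*

$$\mathcal R_n(\Psi)=(1+o(1))\;b\Big(\frac{\log n}{K}\Big).$$

*The lower bound already holds over finite ergodic extensions.*

*Remark* 4.3. For $\Psi\equiv H$, the error is asymptotic to $HK/\log n$. Accuracy $\epsilon$ therefore takes $\exp((1+o(1))HK/\epsilon)$ steps in the worst case. The polynomial rates of Hu and Wager (2023) concern a smaller class, with a common geometric mixing rate.

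The logarithm agrees with the principle that importance sampling needs about $e^{\rm KL}$ samples (Chatterjee and Diaconis, 2018). Theorem 4.2 shows that no other method avoids this cost. In its hard instances, the environment runs Page's (1954) change detector and pays rewards only after concluding that the agent has switched from $\mu$ to $\pi$. The delay of this detector is $\log n/K$ to first order (Lorden, 1971).

### FADING EXPLORATION

An agent that keeps improving its behavior may explore less and less. Let $\bar K_t>0$ be a known nondecreasing sequence. Consider all problems with a uniformly ergodic target that satisfy Assumptions 2.1–2.2, and all behaviors with $K_t\le\bar K_t$.

**Theorem 4.4** (Exploration Threshold)**.** *Some algorithm is strongly consistent on this class if and only if $\liminf_t\bar K_t/\log t=0$. Otherwise, no algorithm converges to $\bar{\boldsymbol\theta}_{\rm On}$ on the whole class, even in probability. If $\bar K_t/\log t\to0$, SR-ETD is strongly consistent on the class.*

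If $\mu_t\ge\epsilon_t\pi(\cdot|S_t)$, then $K_t\le\log(1/\epsilon_t)$. Thus $\epsilon_t=t^{-o(1)}$ suffices for every uniformly ergodic target, whereas no polynomial decay does. The negative half uses a familiar combination-lock argument (cf. Xiao et al., 2022).

## 5 CONCLUSIONS AND DISCUSSION

We showed that ergodicity and observed IS ratios are enough to learn the on-policy fixed point, given bounded rewards and bounded, independent features. The algorithm keeps the fading bias of LC-ETD but lets the observed weights decide how quickly it fades. For the average reward, it is asymptotically minimax over the classes of Theorem 4.2, up to a factor that its parameters bring arbitrarily close to one.

The exact constant is proved for the constant feature only. We do not claim that SR-ETD attains the faster rates available under geometric mixing, and we have not analyzed unmodified LC-ETD. Unbounded features and an empirical study are natural next steps.

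## A PROPERTIES OF THE TRACE

This section uses Assumption 2.1 and no ergodicity. Unmarked sums run over $0\le t<n$. Define

$$\ell_t\doteq\mathbb E_t[\rho_tF_t-W_t]=F_t-\mathbb E_tW_t\ge0,\qquad D_t\doteq\Big(\eta-\frac{N_t}{t+1}\Big)^+.$$

Let $C_n\doteq\sum\ell_t$ be the mass lost at the cap, and let $I_n\doteq\sum g_t$ be the injected mass. The variables $F_t$, $N_t$, and $g_t$ are $\mathcal F_t$-measurable. Eq. (2) gives

$$(t+1)^{-\nu}\le g_t\le1,\qquad 0<F_t\le B_t,\qquad W_t\ge F_{t+1}-g_t.\tag{6}$$

A random sequence $X_n$ is *negligible* if $\mathbb E\max_{m\le n}|X_m|\le cn^{1-\nu/2}$ for all $n\ge1$. Markov's inequality and the Borel–Cantelli lemma along $n=2^j$ then give $X_n=o(n)$ almost surely.

We write $X_n\simeq Y_n$ if $X_n-Y_n$ is negligible, and $X_n\lesssim Y_n$ if it is at most a negligible sequence. In Lemmas A.1–A.5, the constant $c$ depends only on $\eta$, $\nu$, and the norm or span of the function in the statement.

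The plan is as follows. The bias is controlled by the injected mass. The feedback ensures that at least a fraction $1-\eta$ of this mass leaves through the cap. An entropy inequality limits how quickly mass can reach the cap.

**Lemma A.1** (Fluctuations)**.** *We have $\mathbb EF_t\le(t+1)^\nu$. If $Y_t$ is $\mathcal F_{t+1}$-measurable and $|Y_t|\le(t+1)^\nu$, then $\sum W_tY_t\simeq\sum\mathbb E_t[W_tY_t]$.*

*Proof.* The first claim follows by induction from $\mathbb EF_{t+1}\le(1-(t+1)^{-\nu})\mathbb EF_t+1$. It gives

$$\mathbb E[W_t^2Y_t^2]\le B_t(t+1)^{2\nu}\,\mathbb EF_t\le(t+1)^{1-\nu}.$$

The difference of the two sums is thus a martingale with second moment at most $n^{2-\nu}$. Doob's inequality completes the proof. ∎

**Lemma A.2** (Domination)**.** *Let $Q_g\doteq g\sum_{k\ge0}(1-g)^kP^k$. For bounded $f\ge0$,*

$$\sum F_tf(S_t)\lesssim\sum(Q_{g_t}f)(S_{t+1}).$$

*In particular, $\sum F_t\lesssim n$.*

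*Proof.* Let $h_t\doteq Q_{g_t}f/g_t$. Then $f=h_t-(1-g_t)Ph_t$ and $0\le h_t\le\|f\|(t+1)^\nu$. Since $W_t\le\rho_tF_t$,

$$F_tf(S_t)\le F_th_t(S_t)-\mathbb E_t[(1-g_t)W_th_t(S_{t+1})].$$

Apply Lemma A.1, substitute $(1-g_t)W_t=F_{t+1}-g_t$, and telescope:

$$\sum F_tf(S_t)\lesssim\sum(Q_{g_t}f)(S_{t+1})+\|f\|+\sum F_{t+1}\|h_{t+1}-h_t\|.$$

The quantity $N_t/(t+1)$ is an average of $t+1$ numbers in $[0,B_t]$. It changes by at most $B_t/(t+2)$ in the next step, so $|g_{t+1}-g_t|\le(t+1)^{-4\nu}$. The differences $(1-g_{t+1})^k-(1-g_t)^k$ have the same sign for all $k$. Therefore

$$\|h_{t+1}-h_t\|\le\|f\|\,\big|g_{t+1}^{-1}-g_t^{-1}\big|\le2\|f\|(t+1)^{-2\nu}.$$

By Lemma A.1, the last sum has expectation $O(\|f\|n^{1-\nu})$. It is nondecreasing in $n$, so it is negligible. ∎

**Lemma A.3** (Mass Balance)**.**

(a) *$\sum F_t\simeq N_n+C_n$, and hence $N_n\lesssim n$.*

(b) *$C_n+\sum g_tW_t\simeq I_n$.*

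(c) *$(1-\eta)I_n\lesssim C_n$ and $nD_n^2\lesssim2I_n$.*

*Proof.* Lemma A.1 gives $\sum(F_t-W_t)\simeq C_n$. Together with Lemma A.2, this proves (a). Summing the recursion for $F_t$ gives

$$\sum(F_t-W_t)+\sum g_tW_t=I_n+F_0-F_n.$$

This proves (b), because $F_n\le B_n$.

For (c), we use the quadratic drift argument for virtual queues (Neely, 2010). Put $Z_t\doteq(t+1)D_t$. Then $Z_0=0$ and $Z_{t+1}\le|Z_t+\eta-W_t|$. Squaring and dividing by $t+1$ yields

$$2D_t(W_t-\eta)\le\frac{Z_t^2}{t+1}-\frac{Z_{t+1}^2}{t+2}+\frac{B_tW_t+1}{t+1}.$$

By (a), $\mathbb E\sum W_t=O(n)$. Summation by parts shows that $\sum(t+1)^{-\nu}W_t$ has expectation $O(n^{1-\nu})$, so it is negligible. Now sum the display, and use $D_t\le g_t\le D_t+(t+1)^{-\nu}$:

$$\sum g_tW_t+\tfrac12(n+1)D_n^2\lesssim\eta I_n.$$

This and (b) imply both claims in (c). ∎

**Lemma A.4** (Entropy Inequality)**.** *Let $L_t\doteq\log(1+B_t)$ and*

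$$\kappa_t\doteq\min\Big\{\frac{K_t}{L_t},\ \mathbb E_t\Big[\rho_t\min\Big(1,\frac{\log^+\rho_t}{L_t}\Big)\Big]\Big\}\le1.$$

*Then*

$$(1-\eta)I_n\lesssim\sum F_t\kappa_t+\sum\frac{g_t}{L_t}.\tag{7}$$

*If all $K_t$ are finite, then also*

$$(1-\eta)I_n\lesssim\frac{\sum F_tK_t+I_n}{(1-5\nu)\log(n+1)}.\tag{8}$$

*Proof.* Let $V_t(x)\doteq x\log(1+x)/L_t$. Whether or not the cap is active,

$$\rho_tF_t\,\frac{\log(1+W_t)}{L_t}=V_t(W_t)+\rho_tF_t-W_t.$$

Taking conditional expectations gives

$$\ell_t+\mathbb E_tV_t(W_t)-V_t(F_t)=\frac{F_t}{L_t}\,\mathbb E_t[\rho_t\log Y],\qquad Y\doteq\frac{1+W_t}{1+F_t}.$$

Since $\mathbb E_tY\le1$ and $\rho\log(Y/\rho)\le Y-\rho$, we have $\mathbb E_t[\rho_t\log Y]\le K_t$. Also $\log Y\le\min\{\log^+\rho_t,L_t\}$. Thus the right side is at most $F_t\kappa_t$.

The function $V_t$ is convex and nonnegative, and $V_{t+1}\le V_t$. Hence

$$V_{t+1}(F_{t+1})\le(1-g_t)V_t(W_t)+g_tV_t(1)\le V_t(W_t)+g_t/L_t.$$

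Because $0\le V_t(W_t)\le W_t$, Lemma A.1 gives $\sum\mathbb E_tV_t(W_t)\simeq\sum V_t(W_t)$. Telescoping yields $C_n\lesssim\sum F_t\kappa_t+\sum g_t/L_t$. Lemma A.3(c) now gives Eq. (7).

The terms of Eq. (7) with $t+1<(n+1)^{1-\nu}$ are each at most $F_t+2$. Their sum is negligible by Lemma A.2. For the other terms, $L_t\ge(1-5\nu)\log(n+1)$. This proves Eq. (8). ∎

**Lemma A.5** (Approximate Invariance)**.** *For bounded $h$,*

$$\Big|\sum F_t(h-Ph)(S_t)\Big|\lesssim\operatorname{sp}(h)\,I_n.$$

*Proof.* Suppose that $0\le h\le H$. Eq. (6) and telescoping give

$$\sum\big[F_th(S_t)-W_th(S_{t+1})\big]\le H+HI_n.\tag{9}$$

Also $F_tPh(S_t)\ge\mathbb E_t[W_th(S_{t+1})]$. Lemma A.1 therefore gives $\sum F_t(h-Ph)(S_t)\lesssim HI_n$. Apply this to $h-\inf h$ and to $\sup h-h$. ∎

**Lemma A.6** (Eligibility Trace)**.** *We have $\|\mathbf z_t\|\le W_t/(1-\gamma\lambda)$. For bounded $\psi$ and $q\doteq(I-\gamma\lambda P)^{-1}\psi_\pi$, there is a constant $c$ such that*

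$$\Big\|\sum\mathbf z_t\psi_t-\sum F_t\boldsymbol\phi_tq(S_t)\Big\|\lesssim cI_n.$$

*Proof.* Write $\mathbf z_t=(W_t/F_t)\mathbf y_t$, where $\mathbf y_t\doteq\gamma\lambda(1-g_{t-1})\mathbf z_{t-1}+F_t\boldsymbol\phi_t$. Since $(1-g_{t-1})W_{t-1}\le F_t$, induction gives $\|\mathbf y_t\|\le F_t/(1-\gamma\lambda)$ and the first claim.

Let $\tilde\psi_t\doteq\psi_t+\gamma\lambda q(S_{t+1})$, so that $\mathbb E_t[\rho_t\tilde\psi_t]=q(S_t)$. Then

$$\begin{aligned}\mathbb E_t[\mathbf z_t\tilde\psi_t]&=\mathbf y_tq(S_t)+O(\ell_t)\\&=F_t\boldsymbol\phi_tq(S_t)+\gamma\lambda\mathbf z_{t-1}q(S_t)+O(\ell_t+g_{t-1}W_{t-1}),\end{aligned}$$

where terms with index $-1$ are zero. Sum over $t$ and apply Lemma A.1 to each coordinate. The terms $\gamma\lambda\mathbf z_tq(S_{t+1})$ cancel, apart from a last one of size $O(B_n)$. Lemma A.3(b) bounds the remaining errors. ∎

## B PROOFS OF CONSISTENCY

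All limits along the trajectory hold almost surely. Auxiliary parameters range over countable sets.

### PROOF OF THEOREM 3.1

*Step 1: the injected mass is $o(n)$.* Since $L_t\to\infty$, Eq. (7) reduces this to showing $\sum F_t\kappa_t=o(n)$. In Setting II, this follows from $\kappa_t\to0$ and $\sum F_t\lesssim n$.

In Setting I, write $\rho_t=\rho(S_t,A_t)$ and define

$$e_L(s)\doteq\int\min\Big(1,\frac{\log^+\rho(s,a)}L\Big)\pi(\mathrm da|s),\qquad e_L^*\doteq\sup_{0<g\le1}Q_ge_L.$$

Then $e_L\downarrow0$ pointwise as $L\to\infty$, and $\kappa_t\le e_L(S_t)$ once $L_t\ge L$.

Ergodicity of the target gives $\bar P_mf\to d_\pi(f)$ pointwise for every bounded $f$. Cesàro convergence implies Abel convergence, so

$$Q_gf\to d_\pi(f)\quad\text{pointwise as }g\to0.\tag{10}$$

For each $s$, the map $g\mapsto Q_ge_L(s)$ therefore extends continuously to $[0,1]$. These maps decrease to zero as $L\to\infty$. By Dini's theorem, $e_L^*(s)\downarrow0$.

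Let $d_\mu$ be the stationary distribution of the behavior. Lemma A.2 and ergodicity of the behavior give

$$\limsup_n\frac1n\sum F_t\kappa_t\le d_\mu(e_L^*).$$

The right side tends to zero as $L\to\infty$.

*Step 2: the total weight grows linearly.* Step 1 and Lemma A.3 give $C_n=o(n)$ and $D_n\to0$. Consequently,

$$g_n\to0,\qquad(\eta-o(1))n\le N_n\le(1+o(1))n,\qquad\sum F_t=N_n+o(n).\tag{11}$$

*Step 3: functions of the state.* Let $f$ be bounded, and uniformly averaging in Setting II. We claim that

$$\frac1{N_n}\sum F_tf(S_t)\to d_\pi(f).\tag{12}$$

By Eq. (11), we may assume $d_\pi(f)=0$. As in the classical proof of the mean ergodic theorem, write

$$f=h-Ph+\bar P_mf,\qquad h\doteq\frac1m\sum_{j<m}\sum_{k<j}P^kf.$$

Lemma A.5 and Step 1 show that $\sum F_t(h-Ph)(S_t)=o(n)$. It remains to bound

$$\epsilon_m\doteq\limsup_n\frac1n\sum F_t|\bar P_mf|(S_t).$$

In Setting II, $\epsilon_m\le\|\bar P_mf\|\to0$. In Setting I, Lemma A.2 and $g_t\to0$ give, for every $g_*\in(0,1)$,

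$$\epsilon_m\le d_\mu\Big(\sup_{0<g\le g_*}Q_g|\bar P_mf|\Big).$$

Let $g_*\to0$. Eq. (10) and bounded convergence give $\epsilon_m\le d_\pi(|\bar P_mf|)$, which tends to zero as $m\to\infty$. This proves Eq. (12).

*Step 4: functions of a transition.* We have $|\mathbb E_t[W_t\psi_t]-F_t\psi_\pi(S_t)|\le\|\psi\|\ell_t$. Lemma A.1 and $C_n=o(n)$ give $\sum W_t\psi_t=\sum F_t\psi_\pi(S_t)+o(n)$. Apply Eq. (12) to $\psi_\pi$. ∎

### PROOF OF THEOREM 3.2

Let $\mathbf A_t\doteq\mathbf z_t(\boldsymbol\phi_t-\gamma\boldsymbol\phi_{t+1})^\top$ and $\mathbf b_t\doteq\mathbf z_tR_{t+1}$. Apply Lemma A.6 to the reward and to each coordinate of $\boldsymbol\phi_t-\gamma\boldsymbol\phi_{t+1}$. The resulting functions $\phi_iq$ are uniform limits of linear combinations of $\phi_iP^k\phi_j$ and $\phi_iP^kr_\pi$. Eq. (12) therefore applies in either setting, and

$$\frac1{N_n}\sum\mathbf A_t\to\mathbf A,\qquad\frac1{N_n}\sum\mathbf b_t\to\mathbf b,\qquad\|\mathbf A_t\|\le\frac{2W_t}{1-\gamma\lambda}.\tag{13}$$

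The rest is a pathwise averaging argument in the spirit of Walk and Zsidó (1989). Define

$$\mathbf u_n\doteq\frac1{N_n}\sum(\mathbf b_t-\mathbf A_t\bar{\boldsymbol\theta}_{\rm On}),\qquad\mathbf v_n\doteq\boldsymbol\theta_n-\bar{\boldsymbol\theta}_{\rm On}-\alpha\mathbf u_n.$$

Then $\mathbf u_n\to\mathbf 0$. Substitution in Update (3) gives

$$\mathbf v_{t+1}=\Big(\mathbf I-\frac{\alpha\mathbf A_t}{N_{t+1}}\Big)\mathbf v_t+\frac{\alpha}{N_{t+1}}(W_t\mathbf I-\alpha\mathbf A_t)\mathbf u_t.\tag{14}$$

Fix a small $\epsilon>0$, and let $n_j$ be the first $t$ with $N_t\ge(1+\epsilon)^j$. Eq. (11) and $W_t\le B_t=o(t)$ imply $N_{n_j}\sim(1+\epsilon)^j$. On the block $n_j\le t<n_{j+1}$, Eq. (13) gives

$$\sum_{\rm block}\frac{W_t}{N_{t+1}}\le\epsilon+o(1),\qquad\sum_{\rm block}\frac{\mathbf A_t}{N_{t+1}}=\epsilon\mathbf A+O(\epsilon^2)+o(1).$$

Here $o(1)$ refers to $j\to\infty$, and the constant in $O(\epsilon^2)$ does not depend on $\epsilon$.

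The product of the matrices $\mathbf I-\alpha\mathbf A_t/N_{t+1}$ over the block is therefore $\mathbf I-\alpha\epsilon\mathbf A+O(\epsilon^2)+o(1)$. Since $\mathbf A$ is positive definite, we can choose $\epsilon$ so that its norm is at most some $\vartheta<1$ for all large $j$. Partial products within a block are uniformly bounded, and the norms of the last terms in Eq. (14) sum to $o(1)$ over the block.

Hence $\|\mathbf v_{n_{j+1}}\|\le\vartheta\|\mathbf v_{n_j}\|+o(1)$, so $\mathbf v_{n_j}\to\mathbf 0$. The bound on partial products extends this to $\mathbf v_t\to\mathbf 0$. Thus $\boldsymbol\theta_t\to\bar{\boldsymbol\theta}_{\rm On}$. ∎

## C PROOFS OF OPTIMALITY

Since $\Psi$ is nondecreasing, we have

$$b(ck)\ge b(k)/c\quad\text{for }c\ge1.\tag{15}$$

### PROOF OF THEOREM 4.1

Let $k\doteq(1-\eta)(1-5\nu)\log n/K$, with $n$ large. All constants and $o(1)$ terms below are deterministic and depend only on $\eta,\nu,K,\Gamma$, and $\Psi$.

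*Step 1: injected mass.* Eq. (5) and Lemmas A.3 and A.5 give

$$\sum F_tK_t\lesssim KN_n+(K+\Gamma)I_n.$$

Substitute this in Eq. (8) and move the terms containing $I_n$ to the left:

$$I_n\le(1+o(1))\frac{N_n}k+X_n,\qquad X_n\ge0,\quad\mathbb EX_n=O(n^{1-\nu/2}).\tag{16}$$

We also have $N_n\lesssim n$ and $nD_n^2\lesssim2I_n$. So $nD_n^2$ is at most $O(n/k)$ plus a nonnegative variable with mean $O(n^{1-\nu/2})$. By Markov's inequality,

$$\mathbb P(N_n<\eta n/2)\le\mathbb P(D_n>\eta/2)=O(n^{-\nu/2}).\tag{17}$$

*Step 2: an optimal stopping problem.* Take a supporting line of $\Psi$ at $k$, so that $\Psi(x)\le H+\sigma x$ for all $x\ge0$. Then $H,\sigma\ge0$ and $\sigma+H/k=b(k)$. For large $n$, we have $\sigma\le1$ and $H\le k$.

Fix a sign and let $f\doteq\pm(r-\bar r)-\sigma$. Starting from $q_0=0$ and $h_0=0$, define

$$q_{j+1}(s,a)\doteq\Big(f(s,a)+\int h_j\,\mathrm dp(\cdot|s,a)\Big)^+,\qquad h_{j+1}(s)\doteq\int q_{j+1}(s,a)\,\pi(\mathrm da|s).$$

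By induction, $h_j(s)=\mathbb E_\pi[\sum_{t<\tau}f(S_t,A_t)\mid S_0=s]$, where $\tau$ is the first $t\le j$ with $q_{j-t}(S_t,A_t)=0$. Eq. (4) gives

$$0\le h_j\le\Psi(\mathbb E_\pi\tau)-\sigma\,\mathbb E_\pi\tau\le H.$$

Both sequences increase in $j$, and their limits $q$ and $h$ satisfy the same equations. Since $q\ge0$ and $W_t\le\rho_tF_t$,

$$\mathbb E_t\big[W_t\big(f(S_t,A_t)+h(S_{t+1})\big)\big]\le\mathbb E_t[W_tq(S_t,A_t)]\le F_th(S_t).$$

*Step 3: the error.* Sum the last display over $t$. Apply Lemma A.1, noting that $|f+h|\le H+3$, and then Eq. (9). We also have $N_n(\hat r_n-\bar r)=\sum W_t(R_{t+1}-\bar r)-\bar r$. The two choices of sign give

$$N_n|\hat r_n-\bar r|\le\sigma N_n+HI_n+(H+3)X_n',$$

where $X_n'\ge0$ and $\mathbb EX'_n=O(n^{1-\nu/2})$.

Divide by $N_n$ on the event $N_n\ge\eta n/2$, and use $|\hat r_n-\bar r|\le2$ elsewhere. Eqs. (16)–(17) yield

$$\mathbb E|\hat r_n-\bar r|\le(1+o(1))\,b(k)+O(n^{-\nu/2}\log n).$$

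The last term is $o(b(k))$, because $b(k)\ge\Psi(1)/k$. Eq. (15) completes the proof. ∎

### PROOF OF THEOREM 4.2

*Upper bound.* The target chain of the base is finite and irreducible, so there is a function $u$ with

$$\mathrm{KL}\big(\pi(\cdot|x)\,\|\,\mu(\cdot|x)\big)=K+u(x)-Pu(x).$$

Thus Eq. (5) holds in every extension, with the same $\Gamma=\operatorname{sp}(u)$. Apply Theorem 4.1 with arbitrarily small $\eta$ and $\nu$.

*The detector.* Fix an integer $M>1/K$. Let $w(x,a)\doteq\lfloor M\log\rho(x,a)\rfloor$, with $w=-\infty$ where $\pi(a|x)=0$. Let $w_{\max}$ be its maximum, and set $J\doteq\lceil M\log(n\log n)\rceil$.

Add a counter $y\in\{0,\dots,J\}$ that starts at zero. While $y<J$, it moves to

$$y'=\min\big\{J,\ \max\{0,\ y+w(x,a)\}\big\}.$$

Let $T(x,y)$ be the expected time to reach $y=J$ under $\pi$, with $T(x,J)=0$. To bound it, omit the truncation at $J$ on the final step. Then $y+Mu(x)$ increases in conditional expectation by at least $MK-1$ per step. Its total increase is at most $J+w_{\max}+M\Gamma$. Optional stopping gives

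$$T\le\bar T\doteq\frac{J+w_{\max}+M\Gamma}{MK-1}=(1+o(1))\frac{\log n}{K-1/M}.$$

Also $T(x,0)\ge J/w_{\max}>1$ for large $n$.

From $y=J$, first draw the next base state $x'$. Then reset the counter to zero with probability $1/T(x',0)$, and otherwise keep it at $J$. The states $(x,J)$ communicate and are reachable from every state under either policy. Both finite chains thus have a single recurrent class and are ergodic.

*The rewards.* By construction, $PT-T$ equals $-1$ when $y<J$ and $+1$ when $y=J$. Put $k\doteq\bar T+2$ and $\Delta\doteq b(k)$. Consider the two reward functions

$$r^\pm(x,y)\doteq\pm2\Delta\,\mathbb 1\{y=J\}=\pm\Delta\pm\Delta(PT-T)(x,y).$$

They lie in $[-1,1]$ for large $n$, and their average rewards are $\pm\Delta$.

We check Eq. (4) for $r^+$, the other case being symmetric. Define

$$q(s,a)\doteq r^+(s)-\Delta-\Delta\int T\,\mathrm dp(\cdot|s,a).$$

Its mean over $a\sim\pi(\cdot|s)$ is $-\Delta T(s)$. Therefore $q(S_t,A_t)+\sum_{i<t}(R_{i+1}-\Delta)$ is a martingale under $\pi$. Moreover, $\operatorname{sp}(q)\le\Delta k$ and $|r^+-\Delta|=\Delta$.

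By optional stopping, the left side of Eq. (4) is at most $\Delta\min\{k,\mathbb E_\pi\tau\}$. This is at most $\Psi(\mathbb E_\pi\tau)$, because $\Psi$ is nonnegative, concave, and nondecreasing. Both problems have profile $\Psi$.

*Indistinguishability.* Suppose that the counter reaches $J$ by time $n$ under $\mu$. The product of the ratios since its last preceding visit to zero is then at least $e^{J/M}\ge n\log n$.

For each fixed starting time, the running product of ratios is a nonnegative martingale with mean one. The maximal inequality and a union bound over $n$ starting times show that the counter reaches $J$ by time $n$ with probability at most $1/\log n$.

Otherwise, the two problems produce identical data. Every estimate $\hat r$ satisfies $|\hat r-\Delta|+|\hat r+\Delta|\ge2\Delta$, so $\mathcal R_n(\Psi)\ge(1-1/\log n)\,b(k)$. By Eq. (15),

$$\liminf_n\frac{\mathcal R_n(\Psi)}{b(\log n/K)}\ge1-\frac1{MK}.$$

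Let $M\to\infty$. ∎

### PROOF OF THEOREM 4.4

If $\bar K_t/\log t\to0$, Theorem 3.2 applies in Setting II.

Suppose only that $\bar K_{n_i}/\log n_i\to0$ along a deterministic sequence $n_i\to\infty$. Monotonicity gives $\sum F_tK_t\le\bar K_n\sum F_t$. Eq. (8) and Lemma A.2 then give $I_{n_i}=o(n_i)$ almost surely.

In Setting II, Steps 2–3 of the proof of Theorem 3.1 use the bound on $I_n$ only at the time $n$ under consideration. The same is true of Lemma A.6. Hence the limits in Eq. (13) hold along $n_i$. The algorithm that reports

$$\Big(\sum_{t<n_i}\mathbf A_t\Big)^{-1}\sum_{t<n_i}\mathbf b_t$$

for the latest $n_i$, or zero when this is undefined, is strongly consistent.

Conversely, suppose that the limit inferior is positive. Then $\bar K_t\ge c\log(t+2)$ for some $c>0$ and all $t$. Choose an integer $k$ with $\sum_{t\ge0}(t+2)^{-ck}\le1/2$.

Take states $0,\dots,k$, initial state $0$, and the constant feature. Below state $k$, action 1 moves up by one and action 0 returns to state $0$. State $k$ moves to $0$ or stays, with equal probability. The target always takes action 1, so its chain is finite, irreducible, and aperiodic. The behavior takes action 1 independently with probability $(t+2)^{-c}$, so $K_t=c\log(t+2)\le\bar K_t$.

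Reaching state $k$ requires $k$ consecutive choices of action 1. By a union bound, this never happens with probability at least $1/2$. Let the reward be $+1$ at state $k$ in one problem and $-1$ in another, and zero elsewhere. The two fixed points differ, but the entire data streams coincide with probability at least $1/2$. No algorithm can converge in probability to the correct fixed point in both. ∎
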